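# Exact uniform rates of greedy and adaptive Taylor approximation for parametric elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse Taylor approximations of parametric elliptic PDEs are usually built from the coefficients of large norm, and their uniform error is bounded by the sum of the discarded norms. We ask what this error really is, and whether the large coefficients are the right ones to keep. We consider affine diffusion coefficients satisfying a weighted ellipticity condition of order $s>0$ and a mild piecewise Hölder condition. The known uniform rate is $s-\frac12$, for $s>\frac12$. We prove, for every $s>0$ and up to an arbitrarily small loss in the exponent, that the $n$ largest coefficients give the rate $\frac{s(2s+1)}{2s+2}$, that the bulk chasing algorithm of Chkifa, Cohen, DeVore and Schwab gives $\frac{2s^2}{2s+1}$, and that any set containing an explicit a-priori set gives $s$. In space dimension at least two, one piecewise constant example shows that all three exponents are sharp. In the worst case, both greedy and adaptive selection therefore lose a power of $n$ against a non-adaptive choice. The upper bounds rest on a pointwise summability theorem for the gradients of the Taylor coefficients, which requires no regularity of the domain or of the mean coefficient.

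## 1 Introduction

Let $D\subset\mathbb R^d$ be a bounded domain and $V=H_0^1(D)$, with $\|v\|_V:=\|\nabla v\|_{L^2}$. Given $f\in V^*$ and real $\bar a,\psi_j\in L^\infty(D)$, let $u(y)\in V$ solve

$$-\mathrm{div}(a\nabla u)=f,\qquad a=\bar a+\sum_{j\ge1}y_j\psi_j,\qquad y\in U:=[-1,1]^{\mathbb N}.$$

We write $\mathcal F$ for the set of finitely supported multi-indices and $t_\nu:=\partial^\nu u(0)/\nu!$. The error made by keeping a finite set $\Lambda\subset\mathcal F$ is

$$E(\Lambda):=\sup_{y\in U}\Big\|u(y)-\sum_{\nu\in\Lambda}t_\nu y^\nu\Big\|_V .$$

The decay of the $\psi_j$ is measured by the following condition from [1].

**Assumption A(s).** There are $r>0$ and weights $\rho_j>1$ such that $\sum_j\rho_j|\psi_j|\le\bar a-r$ in $D$ and $\sum_j\rho_j^{-1/s}<\infty$.

Recall that $\Lambda$ is *monotone* if $\mu\le\nu\in\Lambda$ implies $\mu\in\Lambda$. Its *margin* $\mathcal M(\Lambda)$ consists of the $\nu\notin\Lambda$ with $\nu-e_j\in\Lambda$ for some $j$, where $e_j$ is the $j$-th unit index. We set $e(\Lambda):=\sum_{\nu\in\Lambda}\int_D\bar a|\nabla t_\nu|^2$ and $\sigma(\Lambda):=e(\mathcal F\setminus\Lambda)$. Chkifa, Cohen, DeVore and Schwab [5] compare several ways of selecting $\Lambda$, of which we study three. Ties are always broken arbitrarily.

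- **A-priori sets.** The monotone set $\Lambda_n^\rho$ consists of the $n$ indices with smallest $\rho^\nu$. For disjointly supported $\psi_j$ and $\rho_j$ proportional to $\|\psi_j\|_{L^\infty}^{-1}$, this is the form taken by Algorithm LE of [5].
- **Greedy sets.** The set $\Lambda_n^*$ consists of the $n$ indices with largest $\|t_\nu\|_V$. This is the benchmark of [5].
- **Bulk chasing** (Algorithm 1 of [5]). Fix $0<\theta<1$ and $\Lambda_0:=\{0\}$. With $\mathcal M_k:=\mathcal M(\Lambda_k)$, let $\Lambda_{k+1}$ be a monotone set of minimal cardinality such that $\Lambda_k\subset\Lambda_{k+1}\subset\Lambda_k\cup\mathcal M_k$ and $e(\Lambda_{k+1}\cap\mathcal M_k)\ge\theta e(\mathcal M_k)$.

The analysis in [5] assumes $(\|\psi_j\|_{L^\infty})\in\ell^p$ with $p<1$. For locally supported $\psi_j$, better rates follow from a result of Bachmayr, Cohen and Migliorati [1, Theorem 2.1 and Corollary 2.1].

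**Theorem 1.1** *Under A(s), there is $C_0=C_0(\bar a,f,r)$ such that*

$$\sum_{\nu\in\mathcal F}\rho^{2\nu}\|t_\nu\|_V^2\le C_0^2. \tag{1.1}$$

*Moreover $(\|t_\nu\|_V)\in\ell^p(\mathcal F)$ with $\frac1p=s+\frac12$.*

For $s>\frac12$ this gives $E(\Lambda_n^*)\le Cn^{-(s-1/2)}$, and the argument of [5] gives the same exponent for bulk chasing. See [8] for monotone sets and [10] for non-affine coefficients. We know of no better estimate for either rule under A(s), and the exponent $p$ cannot be improved [1].

These estimates, and the notion of near optimality in [5], concern the sum $\sum_{\nu\notin\Lambda}\|t_\nu\|_V$. This sum only bounds $E(\Lambda)$ from above. Our question is what the greedy and adaptive rules achieve for $E(\Lambda)$ itself. We answer it under one further hypothesis.

**Assumption H.** There are $J_0,m_0,A$ and $\beta>0$ with the following property. For every dyadic cube $Q$ of side $h\le1$, the set $Q\cap D$ splits, up to a null set, into at most $m_0$ measurable pieces on each of which

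$$\sum_{j>J_0}|\psi_j(x)-\psi_j(x')|\le Ah^\beta .$$

This places no restriction on $D$, $f$, $\bar a$ or finitely many of the $\psi_j$. It holds in the following cases:

- $a(\cdot,y)-\bar a$ is bounded in some Hölder space, uniformly in $y$.
- The $\psi_j$ are Haar or compactly supported Lipschitz wavelets whose amplitudes decay geometrically with the level.
- $\psi_j=\alpha_j\chi_{D_j}$, where the $D_j$ are disjoint cubes or balls and $|\alpha_j|\le C\,\mathrm{diam}(D_j)^\beta$. Here $Q$ meets boundedly many $D_j$ of diameter at least $h$. Each of them gives one piece, and the rest of $Q$ is the last piece.

Define

$$s_{\rm gr}:=\frac{s(2s+1)}{2s+2},\qquad s_{\rm bc}:=\frac{2s^2}{2s+1},$$

so that $\max\{0,s-\frac12\}<s_{\rm bc}<s_{\rm gr}<s$.

**Theorem 1.2** *Assume A(s) for some $s>0$, and H. For all $\varepsilon>0$ and $0<\theta<1$, there is a constant $C$ such that for all $n\ge1$ and $k\ge0$:*

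1. *$E(\Lambda)\le Cn^{-s+\varepsilon}$ for every finite $\Lambda\supset\Lambda_n^\rho$;*
2. *$E(\Lambda_n^*)\le Cn^{-s_{\rm gr}+\varepsilon}$;*
3. *$E(\Lambda_k)\le C(\#\Lambda_k)^{-s_{\rm bc}+\varepsilon}$.*

**Theorem 1.3** *Let $d\ge2$, $s>0$, $\bar a=1$ and let $f\in L^\infty(D)$ be real and nonzero. There are disjoint dyadic cubes $D_j\subset D$ and numbers $0<\alpha_j\le\frac14$ such that the functions $\psi_j=\alpha_j\chi_{D_j}$ satisfy H and A(s), with $\rho_j=1/(2\alpha_j)$, and such that the following holds. For all $\varepsilon>0$ and $0<\theta<1$, the three sequences*

$$n^{s+\varepsilon}\inf_{\#\Lambda\le n}E(\Lambda),\qquad n^{s_{\rm gr}+\varepsilon}E(\Lambda_n^*),\qquad(\#\Lambda_k)^{s_{\rm bc}+\varepsilon}E(\Lambda_k)$$

*are unbounded.*

The example is of the type tested in [5], with infinitely many cells, and one may use the same domain and right side. The decay $j^{-3}$ used there corresponds to the limiting value $s=3$, for which the exponents are:

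| Bound from [1] | Bulk chasing | Greedy | A-priori |
|---|---|---|---|
| $5/2$ | $18/7$ | $21/8$ | $3$ |

The reason for the losses is that norms ignore angles. A group of $m$ parallel coefficients of size $m^{-s-1}$ causes the same error as $m$ orthogonal ones of size $m^{-s-1/2}$, but the greedy rule reaches it much later. Bulk chasing loses more because it raises the degree by at most one per step.

The upper bounds follow from a summability result of independent interest.

**Theorem 1.4** *Assume A(s) for some $s>0$, and H. For every $0<\tau<1$,*

$$\Big\|\sum_{\nu\in\mathcal F}\rho^{\tau\nu}|\nabla t_\nu|\Big\|_{L^2(D)}\le C_\tau\|f\|_{V^*}. \tag{1.2}$$

*In particular, the Taylor series converges to $u$ unconditionally in $L^\infty(U,V)$.*

Thus the inner $\ell^2$ sum in (1.1) can be replaced by an $\ell^1$ sum, at the price of an arbitrarily small power of the weight. For the sets $\Lambda_n^\rho$ alone, the rate $s$ is an analogue of Bohr's theorem on uniform convergence of bounded Dirichlet series [4]. Unconditional convergence, which we need for arbitrary index sets, does not follow from holomorphy. By the theorem of Bohnenblust and Hille [3], for each $s<\frac12$ it fails for some scalar function that is bounded and holomorphic on a polydisc with $\sum_j\rho_j^{-1/s}<\infty$.

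Our proof uses instead the low rank of far-field blocks of the Green operator, discovered for rough coefficients by Bebendorf and Hackbusch [2]. It was suggested by the logarithmic bounds for the entrywise absolute value of the transfer current matrix of a graph [11, 9], although we do not use those results. The separate treatment of finitely many large variables by Cauchy's formula follows [7].

In §2 we prove localization estimates for a single boundary value problem. We iterate them in §3 to obtain Theorem 1.4. The rates of Theorem 1.2 are derived in §4, and the example of Theorem 1.3 is built in §5.

## 2 Localization estimates

Functions are extended by zero outside $D$, and spaces are complex where needed. We write $\|F\|_Q:=\|F\|_{L^2(Q)}$, and $\mathcal D_l$ for the set of dyadic cubes of side $2^{-l}$ that meet $D$. For a countable family $\mathbf F=(F_i)$ of vector fields in $L^2(D)$ and $l\ge0$, let

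$$\|\mathbf F\|_l:=\Big(\sum_{Q\in\mathcal D_l}\Big(\sum_i\|F_i\|_Q\Big)^2\Big)^{1/2}.$$

The Minkowski and Cauchy–Schwarz inequalities give

$$\Big\|\sum_i|F_i|\Big\|_{L^2}\le\|\mathbf F\|_{l+1}\le\|\mathbf F\|_l\le\sum_i\|F_i\|_{L^2}\le(\#\mathcal D_l)^{1/2}\|\mathbf F\|_l. \tag{2.1}$$

Put $R:=2\|\bar a\|_{L^\infty}$, and call a complex function $b$ *admissible* if $\mathrm{Re}\,b\ge r$ and $|b|\le R$. For such $b$, define $T_bF:=\nabla w$, where $w\in V$ solves

$$\int_Db\,\nabla w\cdot\nabla\bar v=\int_DF\cdot\nabla\bar v,\qquad v\in V.$$

The operator $T_b$ has norm at most $1/r$ on $L^2$, and acts on families term by term. The recursion for the Taylor coefficients [5, (3.1)] reads

$$\nabla t_\nu=-\sum_{j:\,\nu_j>0}T_{\bar a}(\psi_j\nabla t_{\nu-e_j}),\qquad\nu\ne0. \tag{2.2}$$

Two dyadic cubes of equal size are *adjacent* if their closures meet. The first lemma is a version of the argument of [2].

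**Lemma 2.1** *If $b$ is admissible and $P,P'\in\mathcal D_l$ are not adjacent, then the trace norm of $\chi_PT_b\chi_{P'}$ is at most $C(d,r,R)$.*

**Proof:** Let $h:=2^{-l}$, $\kappa:=\lceil4R/r\rceil$ and $n\ge1$. Consider the concentric cubes $P=\Omega_0\subset\dots\subset\Omega_n=3P$ with sides $h+2ih/n$. Cut $3P$ into $(3\kappa n)^d$ small cubes of side $h/(\kappa n)$, so that each $\Omega_i$ is a union of small cubes.

Let $\nabla w=T_b(\chi_{P'}F)$, and require that $w$ have mean zero on every small cube. This restricts $F$ to a subspace of codimension at most $(3\kappa n)^d$. Test the equation with $\zeta^2w$, where $\zeta:=(1-\frac nh\mathrm{dist}(\cdot,\Omega_i))_+$. Since $\chi_{P'}F$ vanishes in $3P$, we obtain the first inequality in

$$\|\nabla w\|_{\Omega_i}\le\frac{2Rn}{rh}\|w\|_{\Omega_{i+1}}\le\frac{2R}{r\kappa}\|\nabla w\|_{\Omega_{i+1}}\le\frac12\|\nabla w\|_{\Omega_{i+1}}.$$

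The second is Poincaré's inequality on the small cubes. Hence $\|\nabla w\|_P\le2^{-n}r^{-1}\|F\|_{L^2}$ on the subspace. The singular value of index $(3\kappa n)^d+1$ is therefore at most $2^{-n}/r$, and the singular values are summable. □

**Lemma 2.2** *There is $C_1=C_1(D,r,R)$ such that, for every admissible $b$ and every family with $\|\mathbf F\|_L<\infty$,*

$$T_b\mathbf F=\sum_{l=0}^L\mathbf G^l,\qquad\|\mathbf G^l\|_l\le C_1\|\mathbf F\|_L .$$

*In particular $\|T_b\mathbf F\|_L\le C_1(L+1)\|\mathbf F\|_L$.*

**Proof:** Let $\mathcal P_0$ be the set of non-adjacent pairs in $\mathcal D_0$. For $l\ge1$, let $\mathcal P_l$ be the set of non-adjacent pairs in $\mathcal D_l$ with adjacent parents. Sorting pairs of cubes by the first level at which their ancestors are not adjacent gives

$$T_b=\sum_{l=0}^L\ \sum_{(P,P')\in\mathcal P_l}\chi_PT_b\chi_{P'}+\sum_{Q,Q'\in\mathcal D_L\text{ adjacent}}\chi_QT_b\chi_{Q'} .$$

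The last sum has norm at most $3^d/r$ with respect to $\|\cdot\|_L$. We include its contribution in $\mathbf G^L$.

For any $g\in L^2$ we have

$$\sum_i|\langle\chi_{P'}F_i,g\rangle|\le\sum_{Q\in\mathcal D_L}\|g\|_Q\sum_i\|\chi_{P'}F_i\|_Q\le\|g\|_{L^2}\|\chi_{P'}\mathbf F\|_L .$$

By the singular value decomposition and Lemma 2.1, it follows that

$$\sum_i\|\chi_PT_b\chi_{P'}F_i\|_{L^2}\le C\|\chi_{P'}\mathbf F\|_L,\qquad(P,P')\in\mathcal P_l .$$

Each cube occurs in a bounded number of pairs of $\mathcal P_l$, and $\sum_{P'\in\mathcal D_l}\|\chi_{P'}\mathbf F\|_L^2=\|\mathbf F\|_L^2$. The contribution of $\mathcal P_l$ thus has $\|\cdot\|_l$ norm at most $C\|\mathbf F\|_L$. The final assertion follows from (2.1). □

## 3 Pointwise summability

Iterating the last bound of Lemma 2.2 would lose a factor $L+1$ at each degree. To avoid this, we use the fact that the terms $\mathbf G^l$ are controlled at coarser levels. Fix $0<\tau<1$ and put $\eta:=(1-\tau)\beta/2$. For families indexed by $\mathcal F$, define

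$$\|\mathbf F\|_X:=\inf\Big\{\sum_{l\ge0}2^{\eta l}\|\mathbf F^l\|_l\ :\ \mathbf F=\sum_{l\ge0}\mathbf F^l\Big\},$$

where the decomposition converges term by term in $L^2$. This norm is countably subadditive. By (2.1), and by Lemma 2.2 applied to each $\mathbf F^L$,

$$\Big\|\sum_\nu|F_\nu|\Big\|_{L^2}\le\|\mathbf F\|_X,\qquad\|T_b\mathbf F\|_X\le\frac{C_1}{1-2^{-\eta}}\|\mathbf F\|_X . \tag{3.1}$$

For $\Phi=(\phi_j)_{j\ge1}$, let $\|\Phi\|_\infty:=\|\sum_j|\phi_j|\|_{L^\infty}$ and

$$(M_\Phi\mathbf F)_\nu:=\sum_{j:\,\nu_j>0}\phi_jF_{\nu-e_j}.$$

Suppose that $\Phi$ takes at most $m$ values in $\ell^1$ on each cube of $\mathcal D_l$. Then $\sum_j\|\phi_j\|_{L^\infty(Q)}\le m\|\Phi\|_\infty$ for every dyadic cube $Q$ of level at least $l$. Therefore

$$\|M_\Phi\mathbf F\|_{\max\{l,L\}}\le m\|\Phi\|_\infty\|\mathbf F\|_L,\qquad\|M_\Phi\|_{X\to X}\le m2^{\eta l}\|\Phi\|_\infty . \tag{3.2}$$

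**Lemma 3.1** *Let $\Psi_J$ have components $\rho_j^\tau\psi_j$ for $j>J$ and $0$ for $j\le J$. Under A(s) and H, we have $\|M_{\Psi_J}\|_{X\to X}\to0$ as $J\to\infty$.*

**Proof:** Let $J\ge J_0$. By A(s),

$$\|\Psi_J\|_\infty\le\delta_J:=R\sup_{j>J}\rho_j^{\tau-1},$$

and $\delta_J\to0$. If $x,x'$ lie in the same piece of a cube of $\mathcal D_l$, then Hölder's inequality, A(s) and H give

$$\sum_{j>J}\rho_j^\tau|\psi_j(x)-\psi_j(x')|\le R^\tau(A2^{-\beta l})^{1-\tau}=C2^{-2\eta l}.$$

Let $\Psi^l$ be obtained by replacing $\Psi_J$, on each such piece, by one of its values there. Set $\Phi^0:=\Psi^0$ and $\Phi^l:=\Psi^l-\Psi^{l-1}$. Then $\Psi_J=\sum_l\Phi^l$, and $\Phi^l$ takes at most $m_0^2$ values on each cube of $\mathcal D_l$. Moreover $\|\Phi^l\|_\infty\le\min\{2\delta_J,C2^{-2\eta l}\}$, with $C$ independent of $J$. By (3.2),

$$\|M_{\Psi_J}\|_{X\to X}\le m_0^2\sum_{l\ge0}2^{\eta l}\min\{2\delta_J,C2^{-2\eta l}\},$$

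which tends to $0$ by dominated convergence. □

The first $J$ variables will be frozen at complex values. If $z\in\mathbb C^J$ and $|z_j|\le\rho_j$, then $b_z:=\bar a+\sum_{j\le J}z_j\psi_j$ is admissible. For $\mu$ supported in $\{j>J\}$, let $t_\mu(z):=\partial^\mu u(z,0)/\mu!$. These functions satisfy (2.2) with $b_z$ in place of $\bar a$, and $\|t_0(z)\|_V\le\|f\|_{V^*}/r$. They are holomorphic near the closed polydisc, with Taylor coefficients $t_{\lambda+\mu}$, where $\lambda$ is supported in $\{1,\dots,J\}$. Cauchy's formula gives, almost everywhere in $D$,

$$\rho^\lambda|\nabla t_{\lambda+\mu}|\le\int_{\mathbb T}|\nabla t_\mu(z)|\,dz, \tag{3.3}$$

where $dz$ is the normalized Haar measure on the torus $\mathbb T:=\{|z_j|=\rho_j,\ j\le J\}$.

**Proof of Theorem 1.4:** By (3.1) and Lemma 3.1, we can fix $J$ such that $\|T_bM_{\Psi_J}\|_{X\to X}\le\frac12$ for all admissible $b$. For $z\in\mathbb T$, let $\mathbf G_k$ be the family with entries $\rho^{\tau\mu}\nabla t_\mu(z)$ for $\mu$ supported in $\{j>J\}$ with $|\mu|=k$, and zero otherwise. The recursion states that

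$$\mathbf G_k=-T_{b_z}M_{\Psi_J}\mathbf G_{k-1}.$$

Since $\|\mathbf G_0\|_X\le\|f\|_{V^*}/r$, summing over $k$ and using (3.1) yields

$$\Big\|\sum_\mu\rho^{\tau\mu}|\nabla t_\mu(z)|\Big\|_{L^2}\le\frac2r\|f\|_{V^*}.$$

By (3.3) and Minkowski's inequality, the left side of (1.2) is at most

$$\frac2r\|f\|_{V^*}\sum_\lambda\rho^{(\tau-1)\lambda}=\frac2r\|f\|_{V^*}\prod_{j\le J}(1-\rho_j^{\tau-1})^{-1}.$$

This proves (1.2).

Unconditional convergence in $L^\infty(U,V)$ follows by dominated convergence. For finitely supported $y\in U$, the sum is $u(y)$ by holomorphy. For general $y$, set $y_j=0$ for $j>J$. This changes $a$ by at most $R\sup_{j>J}\rho_j^{-1}$ in $L^\infty$, so we may let $J\to\infty$ on both sides. □

## 4 Convergence rates

We first collect two properties of bulk chasing, both implicit in [5, §4]. By [5, Lemma 3.2], there is $c_*\in(0,1)$, depending only on $r$ and $R$, such that $e(\mathcal M(\Lambda))\ge c_*\sigma(\Lambda)$ for every monotone set $\Lambda$.

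**Lemma 4.1** *We have $\sigma(\Lambda_{k+1})\le(1-\theta c_*)\sigma(\Lambda_k)$. If $S$ is a finite monotone set with $\sigma(S)\le(1-\theta)c_*\sigma(\Lambda_k)$, then $\#\Lambda_{k+1}\le\#\Lambda_k+\#S$.*

**Proof:** The first claim follows from $\sigma(\Lambda_{k+1})\le\sigma(\Lambda_k)-\theta e(\mathcal M_k)$. For the second, the set

$$\Lambda_k\cup(S\cap\mathcal M_k)=(\Lambda_k\cup S)\cap(\Lambda_k\cup\mathcal M_k)$$

is monotone. It satisfies the bulk criterion, because $e(\mathcal M_k\setminus S)\le\sigma(S)\le(1-\theta)e(\mathcal M_k)$. The claim follows from the minimality of $\Lambda_{k+1}$. □

**Proof of Theorem 1.2:** The sum $Z:=\sum_\nu\rho^{-\nu/s}=\prod_j(1-\rho_j^{-1/s})^{-1}$ is finite. Hence $\rho^{-\nu}\le(Z/m)^s$ for $\nu\notin\Lambda_m^\rho$. By Theorem 1.4, for every finite $\Lambda$ and every $m\ge1$,

$$E(\Lambda)\le\Big\|\sum_{\nu\notin\Lambda}|\nabla t_\nu|\Big\|_{L^2}\le\sum_{\nu\in\Lambda_m^\rho\setminus\Lambda}\|t_\nu\|_V+Cm^{-\tau s}. \tag{4.1}$$

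We take $\tau$ so close to $1$ that $(1-\tau)s\le\varepsilon$. Statement 1 is (4.1) with $m=n$.

By Theorem 1.1, $\|t_\nu\|_V\le Cn^{-s-1/2}$ for $\nu\notin\Lambda_n^*$. Therefore

$$E(\Lambda_n^*)\le C\big(mn^{-s-1/2}+m^{-\tau s}\big).$$

The choice $m=\lceil n^{(2s+1)/(2s+2)}\rceil$ proves statement 2.

For statement 3, let $n:=\#\Lambda_k$. We may assume $\sigma(\Lambda_k)>0$, since otherwise $E(\Lambda_k)=0$. By (1.1), $\sigma(\Lambda_m^\rho)\le Cm^{-2s}$. Applying Lemma 4.1 with these sets gives

$$n\le1+C\sum_{i<k}\sigma(\Lambda_i)^{-1/(2s)}\le C\sigma(\Lambda_k)^{-1/(2s)},$$

where the last step uses the geometric decay of $\sigma(\Lambda_i)$. Thus $\sigma(\Lambda_k)\le Cn^{-2s}$. The Cauchy–Schwarz inequality in (4.1) now gives

$$E(\Lambda_k)\le C\big(m^{1/2}n^{-s}+m^{-\tau s}\big),$$

and we take $m=\lceil n^{2s/(2s+1)}\rceil$. □

**Remark 4.2** Statement 1 gives a simple remedy when the weights are known. Replace the output $\Lambda_k$ by the monotone set $\Lambda_k\cup\Lambda_n^\rho$, with $n=\#\Lambda_k$. This at most doubles the number of terms, does not increase the sum of the discarded norms, and restores the rate $s-\varepsilon$.

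## 5 A piecewise constant example

In this section we prove Theorem 1.3. We have $\bar a=1$ and $r=\frac12$, and we write $T:=T_1$.

Since $f$ is bounded and nonzero, $t_0$ is $C^1$ in $D$ and not constant. We can therefore fix a closed dyadic cube $Q^0$ of side at most $1$ with $3Q^0\subset D$, and a unit vector $\xi$, such that $\xi\cdot\nabla t_0\ge c_0>0$ on $Q^0$. We also fix disjoint dyadic cubes $P_1,P_1',P_2,P_2',\dots$ in $Q^0$.

The variables are introduced in stages. At stage $i$ we choose an integer $q\ge1$, then a large power $N$ of $2^d$, and we put $n:=N^q$. We cut $P_i$ into $N$ equal dyadic cells and $P_i'$ into $n$ equal dyadic cells. Each cell is one of the $D_j$, and the two resulting sets of labels $j$ are denoted by $\mathcal I$ and $\mathcal J$. We set

$$\rho_j:=2(2^iN)^s\quad(j\in\mathcal I),\qquad\rho_j:=2(2^in)^s\quad(j\in\mathcal J),\qquad\alpha_j:=\frac1{2\rho_j}.$$

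We require that $N$ exceed the previous value of $n$ and the reciprocals of the sides of $P_i$ and $P_i'$. Then A(s) holds, and $\rho_j\ge n^s$ for all variables introduced after $\mathcal I$. A cell of side $h$ has $\alpha_j\le h^{s/2}$, so H holds too.

Fix a stage $i$. Let $J$ be the number of earlier variables, and let $\alpha$ be the common value of $\alpha_j$ on $\mathcal I$. Below, $\lambda$ denotes an index supported in $\{1,\dots,J\}$ and $\mu$ an index supported in $\mathcal I$. We write $x\lesssim x'$ if $x\le C(\log N)^Cx'$ for all large $N$. Constants may depend on everything fixed before $N$, but not on $N$ or on later stages. Note that $C_0$ and $c_*$ do not depend on the construction.

The variables in $\mathcal J$ supply many coefficients that are large enough to attract the greedy and adaptive rules. For $j\in\mathcal J$, let $x_j$ be the center of $D_j$. Test the equation for $t_{e_j}$ with a function $v$ that equals $\xi\cdot(x-x_j)$ on $D_j$, is supported in $2D_j$, and has gradient bounded by a dimensional constant. This gives $\|t_{e_j}\|_V\ge c\,\alpha_j|D_j|^{1/2}$, that is,

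$$\|t_{e_j}\|_V\ge c_i\,n^{-s-1/2},\qquad j\in\mathcal J, \tag{5.1}$$

where $c_i>0$ *depends neither on $q$ nor on $N$*.

The variables in $\mathcal I$ supply many small coefficients whose sum is large. The next three lemmas describe them.

**Lemma 5.1** *For every fixed $K\ge1$,*

$$\Big\|\sum_{|\mu|\ge K}|\nabla t_\mu|\Big\|_{L^2}\lesssim N^{-sK},\qquad\sum_\lambda\sum_{|\mu|\ge K}\|t_{\lambda+\mu}\|_V\lesssim N^{1/2-sK}.$$

*The first bound also holds with $\mathcal J$ and $n$ in place of $\mathcal I$ and $N$.*

**Proof:** Let $2^{-L}$ be the side of the cells of $P_i$, so that $L\le C\log N$ and $\#\mathcal D_L\le CN$. The family $(\psi_j)_{j\in\mathcal I}$ is constant on each cube of $\mathcal D_L$. By (3.2), Lemma 2.2 and the recursion,

$$\big\|(\nabla t_\mu(z))_{|\mu|=k}\big\|_L\le2\|f\|_{V^*}\big(C_1(L+1)\alpha\big)^k$$

whenever $|z_j|\le\rho_j$ for $j\le J$. For large $N$ we may sum over $k\ge K$. The first bound follows from (2.1) with $z=0$. The second follows from the last inequality in (2.1), from (3.3), and from $\sum_\lambda\rho^{-\lambda}\le2^J$. The proof for $\mathcal J$ is identical. □

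Given $K\ge1$, fix pairwise disjoint closed dyadic cubes $B_1,\dots,B_K$ in the interior of $P_i$. For large $N$ they are unions of cells. Define $w_I\in V$ for $I\subset\{1,\dots,K\}$ by

$$w_\emptyset:=t_0,\qquad\nabla w_I:=-\sum_{b\in I}T(\chi_{B_b}\nabla w_{I\setminus\{b\}}).$$

These functions do not depend on $N$.

**Lemma 5.2** *We have $w_{\{1,\dots,K\}}\ne0$.*

**Proof:** For $I\ne\emptyset$, the function $w_I$ is harmonic in $\Omega_I:=D\setminus\bigcup_{b\in I}B_b$. This set is connected because $d\ge2$. We show that $w_I$ is not constant on it.

Suppose otherwise, and take a minimal nonempty $I$ for which $w_I$ is constant on $\Omega_I$. Fix $b\in I$, and put $I':=I\setminus\{b\}$ and $g:=w_I+w_{I'}$. Test the equation for $w_I$ with $\zeta g$, where $\zeta\in C_c^\infty(D)$ equals $1$ on $B_b$ and $0$ on the other cubes. The result is $\int_{B_b}|\nabla g|^2=0$. Since $w_I$ has constant trace on $\partial B_b$, so does $w_{I'}$.

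If $I'=\emptyset$, this contradicts $\xi\cdot\nabla t_0>0$ on $B_b$. Otherwise $w_{I'}$ is harmonic near $B_b$. It is then constant on $B_b$ by the maximum principle, and on $\Omega_{I'}$ by analyticity. This contradicts the minimality of $I$. □

We say that $\nu$ is *$K$-transversal* if $\nu=e_{j_1}+\dots+e_{j_K}$ with $D_{j_b}\subset B_b$ for each $b$.

**Lemma 5.3** *Fix $K$ and let $N$ be large. Every $K$-transversal index satisfies*

$$\|t_\nu\|_V\le CN^{1/2-(s+1)K}. \tag{5.2}$$

*If a finite set $\Lambda$ contains at most $N^{K-3/4}$ such indices, then $E(\Lambda)\ge cN^{-sK}$, with $c>0$ independent of $N$.*

**Proof:** By (2.2), a $K$-transversal index satisfies

$$\nabla t_\nu=(-\alpha)^K\sum_\pi T\chi_{D_{j_{\pi(K)}}}\cdots T\chi_{D_{j_{\pi(1)}}}\nabla t_0, \tag{5.3}$$

where $\pi$ runs over the permutations of $\{1,\dots,K\}$. Off the diagonal, the kernel of $T$ consists of the mixed second derivatives of the Green function. It is therefore bounded on $B_b\times B_{b'}$ for $b\ne b'$. Hence $\|\chi_{D_j}T\chi_{D_{j'}}\|\le C/N$ for cells in different cubes. Since also $\|\nabla t_0\|_{D_j}\le CN^{-1/2}$, we obtain (5.2).

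Summing (5.3) over the cells shows that the sum of all $K$-transversal coefficients is $\alpha^Kw_{\{1,\dots,K\}}$.

For $\omega\in\{-1,1\}^K$, let $y(\omega)_j:=\omega_b$ if $D_j\subset B_b$, and $y(\omega)_j:=0$ for all other $j$. Multiply the truncation error at $y(\omega)$ by $\omega_1\cdots\omega_K$ and average over $\omega$. The result has norm at most $E(\Lambda)$. It is the sum of those $t_\nu$ with $\nu\notin\Lambda$ that involve only the cells of the $B_b$ and have odd total degree in each $B_b$. Such an index is either $K$-transversal or of degree at least $K+2$. By (5.2) and Lemma 5.1,

$$E(\Lambda)\ge\alpha^K\|w_{\{1,\dots,K\}}\|_V-CN^{-sK-1/4}-C(\log N)^CN^{-s(K+2)}.$$

Since $\alpha$ is a fixed multiple of $N^{-s}$, Lemma 5.2 completes the proof. □

**Proof of Theorem 1.3:** At stage $i$ we treat all $\theta\in[\frac1{i+1},\frac i{i+1}]$ together. Put $C_*:=(i+1)(C_0^2+1)/c_*$, and choose an integer $\ell\ge1$ such that

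$$\Big(1-\frac{c_*}{i+1}\Big)^\ell C_*<\frac{c_i^2}2 . \tag{5.4}$$

Then set $q:=i(\ell+5)$. We show that three lower bounds hold once $N$ is large enough.

*Arbitrary sets.* Let $\#\Lambda\le n/2$. By (5.1) and averaging over signs, there are $\omega_j=\pm1$ such that

$$\Big\|\sum_{j\in\mathcal J,\ e_j\notin\Lambda}\omega_jt_{e_j}\Big\|_V^2\ge\frac12c_i^2n^{-2s}.$$

Take half the difference of the errors at the two points $y$ that equal $\pm\omega$ on $\mathcal J$ and $0$ elsewhere. Only odd degrees remain, and those of degree at least $3$ contribute $\lesssim n^{-3s}$ by Lemma 5.1. For large $N$, therefore,

$$E(\Lambda)\ge n^{-s-s/i}. \tag{5.5}$$

*Greedy sets.* Let

$$K:=\Big\lceil\frac{q(s+1/2)+1}{s+1}\Big\rceil .$$

By (5.1) and (5.2), for large $N$ every $K$-transversal coefficient is strictly smaller than each of the $n$ coefficients $t_{e_j}$ with $j\in\mathcal J$. Thus $\Lambda_n^*$ contains no $K$-transversal index. Since $sK\le qs_{\rm gr}+2s$, Lemma 5.3 gives, for large $N$,

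$$E(\Lambda_n^*)\ge N^{-qs_{\rm gr}-3s}\ge n^{-s_{\rm gr}-s/i}. \tag{5.6}$$

*Bulk chasing.* We first construct a small monotone set with small energy tail. Let $\Gamma:=\{\nu:\rho^\nu<n^s\}$, so that $\sigma(\Gamma)\le C_0^2n^{-2s}$ by (1.1). Every $\nu\in\Gamma$ has the form $\lambda+\mu$ with $|\lambda|\le s\log_2n$ and $|\mu|<q$. In particular, the number of indices below $\nu$ is $\lesssim1$. Put

$$K_0:=\Big\lceil\frac{2sq+2}{2s+1}\Big\rceil .$$

From $\Gamma$, select all indices with $|\mu|<K_0$. Among the remaining ones, select the $N^{K_0}$ with largest coefficients, or all of them if there are fewer. Let $S$ be the smallest monotone set containing the selected indices. Then $\#S\lesssim N^{K_0}$. By the second bound of Lemma 5.1,

$$e(\Gamma\setminus S)\le N^{-K_0}\Big(\sum_\lambda\sum_{|\mu|\ge K_0}\|t_{\lambda+\mu}\|_V\Big)^2\lesssim N^{1-(2s+1)K_0}\le N^{-1}n^{-2s}.$$

Hence $\sigma(S)\le(C_0^2+1)n^{-2s}$ for large $N$.

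Let $p$ be the first step at which $\sigma(\Lambda_p)<C_*n^{-2s}$. The contraction in Lemma 4.1 gives $p\le C\log N$. At every earlier step, the second part of that lemma applies to $S$. Consequently

$$\#\Lambda_p\le1+p\,\#S\lesssim N^{K_0}.$$

Now run $\ell$ more steps. By Lemma 4.1 and (5.4), $\sigma(\Lambda_{p+\ell})<\frac12c_i^2n^{-2s}$. In view of (5.1), fewer than half of the $e_j$ with $j\in\mathcal J$ can be missing, so $\#\Lambda_{p+\ell}\ge n/2$.

On the other hand, every index of $\Lambda_{p+\ell}$ is obtained from an index of $\Lambda_p$ by adding at most $\ell$ unit indices. The number of its indices supported in $\mathcal I$ is therefore at most

$$(N+1)^\ell\,\#\Lambda_p\lesssim N^{K_0+\ell}.$$

For large $N$, Lemma 5.3 thus applies with $K:=K_0+\ell+1$. Since $sK\le qs_{\rm bc}+s(\ell+4)$, we obtain

$$E(\Lambda_{p+\ell})\ge N^{-qs_{\rm bc}-s(\ell+5)}=n^{-s_{\rm bc}-s/i},\qquad\#\Lambda_{p+\ell}\ge n/2. \tag{5.7}$$

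We fix $N$ so large that (5.5), (5.6) and (5.7) all hold, and pass to the next stage. These bounds are valid whatever the later stages are. Each $\theta\in(0,1)$ is covered by all sufficiently late stages, and $n\to\infty$ as $i\to\infty$. The three sequences in the theorem are therefore unbounded. □

**Remark 5.4** The lower bounds hold along a lacunary sequence of sizes, for a problem with infinitely many parameters. They do not conflict with the advantage of adaptive selection observed in [5] with 64 parameters. Nor do they conflict with the optimality results of [5, 6], which concern the rate guaranteed by the summability of the coefficient norms. They show that optimality in that sense does not imply an optimal uniform error.

**Remark 5.5** All boundary value problems have been assumed to be solved exactly, and we have not analyzed Algorithm 2 or the largest neighbor variants of [5]. We do not know whether Assumption H, or the loss $\varepsilon$, can be removed from Theorem 1.2.

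## References

[1] M. Bachmayr, A. Cohen and G. Migliorati, *Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients*, ESAIM Math. Model. Numer. Anal. 51, 321–339, 2017. Numbering as in arXiv:1509.07045.

[2] M. Bebendorf and W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math. 95, 1–28, 2003.

[3] H. F. Bohnenblust and E. Hille, *On the absolute convergence of Dirichlet series*, Ann. of Math. 32, 600–622, 1931.

[4] H. Bohr, *Über die gleichmäßige Konvergenz Dirichletscher Reihen*, J. Reine Angew. Math. 143, 203–211, 1913.

[5] A. Chkifa, A. Cohen, R. DeVore and Ch. Schwab, *Sparse adaptive Taylor approximation algorithms for parametric and stochastic elliptic PDEs*, ESAIM Math. Model. Numer. Anal. 47, 253–280, 2013. Numbering as in the preprint of June 2011.

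[6] A. Cohen and R. DeVore, *Approximation of high-dimensional parametric PDEs*, Acta Numerica 24, 1–159, 2015.

[7] A. Cohen, R. DeVore and Ch. Schwab, *Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's*, Anal. Appl. 9, 11–47, 2011.

[8] A. Cohen and G. Migliorati, *Multivariate approximation in downward closed polynomial spaces*, arXiv:1612.06690.

[9] O. Gurel-Gurevich, A. Nachmias and S. Sachdeva, *A tight bound on localization of electrical flows*, preprint, 2026.

[10] W. van Harten and L. Scarabosio, *Exploiting locality in sparse polynomial approximation of parametric elliptic PDEs and application to parameterized domains*, arXiv:2308.06188.

[11] A. Schild, S. Rao and N. Srivastava, *Localization of electrical flows*, arXiv:1708.01632.
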